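# The number of measurements for low-rank matrix recovery with an imprecise operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ matrix of rank $r$ can be recovered from about $nr$ linear measurements when the measurement operator is known exactly. We determine, up to logarithmic factors, how many measurements are needed when each coefficient of the operator is known only up to a relative error $\epsilon$. For $r\ge2$, the smallest relative recovery error achievable with $m\gtrsim nr$ measurements, over all operators and all decoders, is
$$\min\{1,\ \epsilon(1+n^{3/2}r^{1/2}/m)\}.$$
An error of order $\epsilon$ therefore costs $n^{3/2}r^{1/2}$ measurements, the geometric mean of the ambient dimension and the number of degrees of freedom. The new term is already forced by one independent random error per measurement. The rate is attained, uniformly over all matrices and all perturbations, by sparse binary masks and a nuclear norm program that does not need to know $\epsilon$. The construction applies to every signal class of small Gaussian width. We also prove that adaptive measurements restore the count $nr$, again up to logarithmic factors.

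**Key words.** Compressed sensing; low-rank matrices; componentwise perturbation; minimax error; nuclear norm minimization; adaptive measurements.

## 1 Introduction

Low-rank matrix recovery (LMR) asks for a matrix $X\in\mathbb R^{n_1\times n_2}$ of rank at most $r$, given
$$\mathcal A(X)=\big[\langle A^{(1)},X\rangle,\dots,\langle A^{(m)},X\rangle\big]^\top. \tag{1.1}$$
For a Gaussian operator $\mathcal A$, nuclear norm minimization (NNM) succeeds with $m$ of order $r(n_1+n_2)$ [1, 2].

A physical sensor implements $\mathcal A$ only approximately. This leads to the completely perturbed model
$$\hat y=(\mathcal A+\mathcal E)(X)+z, \tag{1.2}$$
in which the decoder knows $\mathcal A$ but neither the perturbation $\mathcal E$ nor the noise $z$. Herman and Strohmer [3] introduced the model for sparse vectors, with the finite precision of sensors as a motivation. Huang, Wang, Zhang and Wang [4] studied it for LMR through the restricted isometry property (RIP) and the Frobenius-robust rank null space property (FRNSP) of [5]. Their RIP condition is
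$$\delta_{2r}<\frac{1+\sqrt2/2}{(1+\epsilon_{\mathcal A}^{(2r)})^2}-1. \tag{1.3}$$
Here $\delta_{2r}$ is the restricted isometry constant, and $\epsilon_{\mathcal A}^{(2r)}$ bounds the ratio of the norms of $\mathcal E$ and $\mathcal A$ on matrices of rank at most $2r$.

Such results take the smallness of $\epsilon_{\mathcal A}^{(2r)}$ as a hypothesis. The precision of a device, however, is usually specified coefficient by coefficient, as in the componentwise error analysis of Oettli and Prager [6].

**Definition 1.1.** *(Tolerance) A perturbation $\mathcal E$ with measurement matrices $E^{(i)}$ has tolerance $\epsilon$ if*
$$|E^{(i)}|\le\epsilon|A^{(i)}|\quad\text{entrywise},\qquad i=1,\dots,m. \tag{1.4}$$

This covers component tolerances, rounding to a fixed number of significant digits, and fluctuating gains. In [3, 4] the decoder holds the perturbed operator instead. Exchanging the two roles replaces $\epsilon$ by at most $\epsilon/(1-\epsilon)$.

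At a fixed tolerance, (1.3) can be guaranteed only if $m$ is proportional to $n_1n_2$ (Remark 2.2). So it does not tell us whether an imprecise sensor can compress at all. One stated aim of [4] is to guide the choice of the operator, and the following quantity makes that problem precise.

**Definition 1.2.** *(Minimax error) With $z=0$ in (1.2), let*
$$R_r(m,\epsilon)=\inf_{\mathcal A,\mathcal D}\ \sup_{X,\mathcal E}\ \frac{\|\mathcal D(\hat y)-X\|_F}{\|X\|_F}. \tag{1.5}$$
*The infimum is over all operators with $m$ measurements and all measurable decoders. The supremum is over all $X\neq0$ of rank at most $r$ and all $\mathcal E$ of tolerance $\epsilon$.*

Earlier work on uncertain operators treats entrywise absolute errors [7], independent random errors in the coefficients [8, 9], and parametric errors that are estimated together with the signal [10, 11]. To our knowledge, it does not determine (1.5). The closest lower bounds concern Poisson noise [12], where a constant background also hides the informative part of a signal. There the error is governed by the total intensity rather than by $m$.

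Several of our ingredients have precedents. Sparse binary sensing matrices are well established [13]. Sketching at geometrically decreasing densities goes back to [14], and keeping only the largest outputs at each density appears in [15]. An unsquared residual as a way to avoid knowing the noise level is studied in [16]. Our adaptive scheme combines median hashing [17] with sampling by row and column weights in the spirit of [18]. See [19] for adaptivity in matrix completion.

This paper has three contributions. First, we prove a lower bound for (1.5), which shows that finite precision raises the number of measurements by a power of the dimension. Second, we match it up to logarithmic factors with binary masks and a convex program. The main step is an embedding theorem, valid for arbitrary signal sets, in a norm that is insensitive to perturbations of the form (1.4). Third, we show that adaptive measurements remove the polynomial loss.

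Section 2 gives the notation, the construction and the results. Section 3 contains the lemmas and proofs, and Section 4 concludes.

## 2 Notations and the main results

We assume $n_1\le n_2$, put $N=n_1n_2\ge8$ and $\ell=\log N$, and identify matrices with vectors in $\mathbb R^N$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We write $\|X\|_*$, $\|X\|_F$ and $\|X\|_{op}$ for the nuclear, Frobenius and spectral norms, and $\|X\|_1$ for the sum of the absolute values of the entries. Absolute values of vectors and matrices are taken entrywise. The best rank-$r$ approximation of $X$ is $X_{[r]}$, and $X_{[r]^c}=X-X_{[r]}$. For a vector $v$, padded with zeros if necessary, $\|v\|_{(k)}$ is the sum of the $k$ largest numbers $|v_i|$. The all-ones vector is $\mathbf 1$, and the Euclidean unit ball is $B_2^N$. The Gaussian width of $T\subset\mathbb R^N$ is $w(T)=\mathbb E\sup_{x\in T}|\langle g,x\rangle|$, with $g$ standard Gaussian.

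**Theorem 2.1.** *Let $2\le r\le n_1$ and $0<\epsilon\le1$. If $m<rn_2$, then $R_r(m,\epsilon)=1$. If $m\ge Crn_2\ell^2$, then*
$$c\min\Big\{1,\ \epsilon\Big(1+\frac{\sqrt{Nrn_2}}{m}\Big)\Big\}\le R_r(m,\epsilon)\le C\min\Big\{1,\ \epsilon\Big(1+\frac{\ell^{9/2}\sqrt{Nrn_2}}{m}\Big)\Big\}. \tag{2.6}$$
*The lower bound holds for every $m$.*

For $n\times n$ matrices and $C\le K\le c/\epsilon$, relative error $K\epsilon$ therefore requires, and is achieved with,
$$m\approx nr+n^{3/2}r^{1/2}/K$$
measurements, up to logarithmic factors. In particular, the classical count $nr$ gives a small error only for tolerances below about $\sqrt{r/n}$.

**Remark 2.2.** The upper bound cannot be obtained from (1.3). Take $E^{(i)}=\epsilon|A^{(i)}|$ and the rank-one matrix $X_0=N^{-1/2}\mathbf 1$. By the RIP, every column of the $m\times N$ matrix of $\mathcal A$ has $l_1$-norm at least $\sqrt{1-\delta_{2r}}$. Hence
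$$\|\mathcal E(X_0)\|_2\ge m^{-1/2}\|\mathcal E(X_0)\|_1\ge\epsilon\sqrt{(1-\delta_{2r})N/m},$$
and (1.3) forces $m\ge c\epsilon^2N$.

The term $\epsilon\sqrt{Nrn_2}/m$ in the lower bound does not need an adversary.

**Theorem 2.3.** *Let $2\le r\le n_1$, $m\ge1$ and $0<\epsilon\le1$. There is a random matrix $X$ with positive entries, rank at most $r$ and $\|X\|_F\le1$ that has the following property. Let $\mathcal A$ be any operator with $m$ measurements, let $z=0$, and let $E^{(i)}=\epsilon\xi_i|A^{(i)}|$, where the $\xi_i$ are uniform on $[-1,1]$ and independent of each other and of $X$. Then every decoder satisfies, with probability at least $4/5$,*
$$\|\mathcal D(\hat y)-X\|_F\ge c\min\big\{1,\ \epsilon\sqrt{Nrn_2}/m\big\}. \tag{2.7}$$

**Remark 2.4.** For nonnegative masks, this perturbation is just an independent fluctuation of the gain of each measurement. The law of $X$ does not depend on $\mathcal A$, so the theorem also covers randomized operators and decoders.

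We now describe the operator that attains the upper bound. Its parameters are numbers $\Gamma$, $d$ and $m$ with
$$\Gamma\ge2,\qquad d\ge\ell^4,\qquad 6\Gamma^6d\ell^2\le m\le N. \tag{2.8}$$
Put $\Delta=\lceil\Gamma^3\ell^3\sqrt d\,\rceil$, let $J$ be the largest integer with $2^J\Delta\le m/(3\ell)$, and set
$$M=2^J\Delta,\qquad q_j=2^{-J-j},\qquad k_j=2^j\Delta,\qquad j=0,\dots,J. \tag{2.9}$$
Then $J\ge1$, $J+1\le2\ell$ and $M\ge m/(6\ell)\ge\Gamma^6d\ell$.

Let $\Phi_j\in\{0,1\}^{M\times N}$ have independent entries, each equal to $1$ with probability $q_j$. The matrix $\Phi$ consists of the blocks $\Phi_0,\dots,\Phi_J$ and one row of ones, so it has at most $m$ rows. Each measurement is the sum of a subset of the entries of the signal. For a correspondingly partitioned vector $y=(y_0,\dots,y_J,y_\star)$, define the seminorm
$$\|y\|_\diamond=\frac1\Delta\Big(\sum_{j=0}^J\|y_j-q_jy_\star\mathbf 1\|_{(k_j)}^2\Big)^{1/2}. \tag{2.10}$$
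The decoder is the convex program
$$\min_{Z\in\mathbb R^{n_1\times n_2}}\ \frac{\|Z\|_*}{\sqrt r}+\lambda\|\mathcal A(Z)-\hat y\|_\diamond. \tag{2.11}$$

**Theorem 2.5.** *There are absolute constants $\Gamma,\lambda,C$ such that the following holds. Let $1\le r\le n_1$, $Crn_2\ell^2\le m\le N$, $d=\max\{4rn_2,\ell^4\}$ and $\mathcal A=\Phi$. With probability at least $1-1/N$, simultaneously for all $X$, all $z$, all $\epsilon\in[0,1]$ and all $\mathcal E$ of tolerance $\epsilon$, every solution $X^*$ of (2.11) satisfies*
$$\|X^*-X\|_F\le C\Big(\epsilon\|X\|_F+\epsilon\frac{\ell^{9/2}\sqrt{rn_2}}{m}\|X\|_1+\frac{\|X_{[r]^c}\|_*}{\sqrt r}+\|z\|_\diamond\Big). \tag{2.12}$$

**Remark 2.6.** No incoherence of $X$ is assumed. Unlike the programs in [3, 4], (2.11) needs no estimate of the total noise.

Theorem 2.5 follows from a statement about arbitrary signal sets.

**Theorem 2.7.** *Assume (2.8), and let $T\subset B_2^N$ satisfy $w(T)\le\sqrt d$. With probability at least $1-1/N$, for all $x\in T$, all $\epsilon\ge0$ and all matrices $E$ with $|E|\le\epsilon\Phi$,*
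$$\|\Phi x\|_\diamond\ge c_0\|x\|_2-C_0\Gamma^{-1/2}, \tag{2.13}$$
$$\|Ex\|_\diamond\le C\epsilon\Big(1+\frac{\Gamma^3\ell^{9/2}\sqrt d}{m}\|x\|_1\Big), \tag{2.14}$$
*where $c_0,C_0>0$ are absolute constants.*

**Remark 2.8.** The proof of Theorem 2.5 applies equally to vectors that are $s$-sparse in an orthonormal basis. One replaces the nuclear norm by the $l_1$-norm of the coefficients and takes $d=C(s\ell+\ell^4)$.

In the standard basis, $\|x\|_1\le\sqrt s\|x\|_2$, so error $C\epsilon$ is achieved with $s\,\ell^{O(1)}$ measurements. Sparse vectors thus pay no polynomial price for finite precision, while low-rank matrices do. For piecewise constant signals with $s\ge2$ jumps and $N$ a power of two, the count is $\sqrt{Ns}$ up to logarithmic factors. The upper bound uses the Haar basis, and the lower bound is Lemma 3.2 with intervals as blocks.

Finally, we allow each round of measurements to depend on earlier outcomes. The perturbation may then depend on $X$ and on all measurements requested so far.

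**Theorem 2.9.** *Let $1\le r\le n_1$, $1/N\le\epsilon\le1$ and $z=0$. There is a randomized polynomial-time procedure that uses at most $Crn_2\ell^5\log(2/\epsilon)$ binary masks in at most $C\log(2/\epsilon)$ rounds and has the following property. For each $X$ of rank at most $r$ with $\|X\|_F\le1$, and under any perturbations of tolerance $\epsilon$, its output satisfies $\|X^*-X\|_F\le C\epsilon$ with probability at least $1-1/N$.*

**Remark 2.10.** By Theorem 2.3, for $\epsilon\le c$ a nonadaptive procedure with the same guarantee needs $c\sqrt{Nrn_2}$ measurements. Adaptivity thus saves a factor $\sqrt{n_1/r}$, up to logarithms.

## 3 The proof of main results

For a random variable $Z$, write $\|Z\|_{L^\ell}=(\mathbb E|Z|^\ell)^{1/\ell}$. By Markov's inequality, $|Z|\le e^a\|Z\|_{L^\ell}$ with probability at least $1-N^{-a}$. We first collect the standard tools.

**Lemma 3.1.** *(a) (Symmetrization and contraction [20]) Let $(Y_i(u))_{u\in U}$ be independent bounded processes, let $\phi_i$ be $1$-Lipschitz with $\phi_i(0)=0$, and let $\sigma_i$ be independent random signs. Then*
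$$\Big\|\sup_u\Big|\sum_i\big(\phi_i(Y_i(u))-\mathbb E\phi_i(Y_i(u))\big)\Big|\Big\|_{L^\ell}\le4\Big\|\sup_u\Big|\sum_i\sigma_iY_i(u)\Big|\Big\|_{L^\ell}.$$

*(b) (Gaussian comparison and concentration [20]) Applying such a function $\phi$ to every coordinate increases the width of a set by a factor of at most $2$. If $U\subset B_2^N$, then $\|\sup_{u\in U}|\langle g,u\rangle|\|_{L^\ell}\le w(U)+C\sqrt\ell$.*

*(c) (Talagrand's inequality [21]) Let the processes in (a) be centered, with $|Y_i(u)|\le\tau$ and $\sum_i\mathbb EY_i(u)^2\le v$ for all $u$. For $s>0$, the variable $Z=\sup_u\sum_iY_i(u)$ satisfies $Z\le2\mathbb EZ+C(\sqrt{vs}+\tau s)$ with probability at least $1-e^{-s}$.*

*(d) (Matrix Bernstein inequality [22]) Let $\Xi\in\mathbb R^{n_1\times n_2}$ have independent centered entries bounded by $\tau$, whose variances sum to at most $v$ in every row and column. Then $\big\|\|\Xi\|_{op}\big\|_{L^\ell}\le C(\sqrt{v\ell}+\tau\ell)$.*

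*(e) ([23]) The ordered singular values satisfy $\sum_i|s_i(X)-s_i(H)|\le\|X+H\|_*$.*

The next lemma gives the lower bound. A constant background makes the uncertainty of each measurement proportional to its total weight, and most blocks of coordinates receive only a small share of that weight.

**Lemma 3.2.** *Let $S_1,\dots,S_Q\subset\{1,\dots,N\}$ be disjoint sets of size $s$ with $Qs\ge N/2$. For $0<\epsilon\le1$, put $t=\min\{s^{-1/2},\epsilon\sqrt N/(40m)\}$. Choose one of the sets, $S$, uniformly at random, choose $h$ uniformly in $[0,t]^S$, and let $x=N^{-1/2}\mathbf 1+h$. For arbitrary fixed $a_1,\dots,a_m\in\mathbb R^N$, let*
$$y_i=\langle a_i,x\rangle+\epsilon\xi_i\langle|a_i|,x\rangle,$$
*with $\xi_i$ as in Theorem 2.3. Then every decoder satisfies $\|\mathcal D(y)-x\|_2>t\sqrt s/120$ with probability at least $4/5$.*

**Proof of the lemma 3.2.** After discarding zero rows and rescaling, we may assume $\|a_i\|_1=1$. Let $\mu_i$ be the $l_1$-norm of $a_i$ on $S$. The mean of $\sum_i\mu_i$ is at most $m/Q$. Hence, with probability at least $9/10$,
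$$\sum_i\mu_i\le20ms/N.$$
Fix such an $S$.

Given $h$, the $y_i$ are independent and uniform on intervals of length at least $2\epsilon/\sqrt N$. The $i$th interval lies in the interval $I_i$ with center $\langle a_i,\mathbf 1\rangle/\sqrt N$ and half-length $\epsilon/\sqrt N+2t\mu_i$, which does not depend on $h$. So the density of $y$ given $h$, relative to the uniform distribution on $\prod_iI_i$, is at most
$$\prod_i\big(1+2t\sqrt N\mu_i/\epsilon\big)\le\exp\big(40tms/(\epsilon\sqrt N)\big)\le e^s.$$

For fixed $y$, the vectors $h$ with $\|\mathcal D(y)-x\|_2\le\rho$ lie in an $s$-dimensional ball of radius $\rho$, whose volume is at most $(2\pi e\rho^2/s)^{s/2}$. By Fubini's theorem, the conditional probability of an error at most $\rho$ is bounded by $\big(e\sqrt{2\pi e}\,\rho/(t\sqrt s)\big)^s$. For $\rho=t\sqrt s/120$, this is at most $1/10$. □

We turn to the operator $\Phi$. Let $B_j=\Phi_j-q_j\mathbf 1\mathbf 1^\top$, so that
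$$\|\Phi x\|_\diamond^2=\Delta^{-2}\sum_j\|B_jx\|_{(k_j)}^2.$$
Put $L_j=4^j$ and $p_j=Mq_j$. When the level $j$ is fixed, we drop the subscript. By (2.9),
$$k=pL,\qquad p\sqrt L=\Delta,\qquad kp=\Delta^2,\qquad kq=\Delta^2/M,\qquad qL=k/M=2^{j-J}. \tag{3.15}$$
A row $b$ of $B$ has independent centered entries with $|b_e|\le1$, $\mathbb E|b_e|\le2q$ and $q/2\le\mathbb Eb_e^2\le q$. The elementary identity
$$\|v\|_{(k)}=\min_{t\ge0}\Big\{kt+\sum_i(|v_i|-t)_+\Big\} \tag{3.16}$$
leads us to compare $\|Bx\|_{(k)}$ with the deterministic quantity
$$F(x)=F_j(x)=\inf_{t\ge0}\big\{kt+M\,\mathbb E(|\langle b,x\rangle|-t)_+\big\}. \tag{3.17}$$
This is a seminorm, because $(|a+a'|-t-t')_+\le(|a|-t)_++(|a'|-t')_+$. The next lemma shows that the levels together reproduce the Euclidean norm.

**Lemma 3.3.** *For every $x\in\mathbb R^N$ and every level,*
$$F(x)\le C\Delta\big(L^{1/4}\|x\|_4+(k/M)^{1/4}\|x\|_2\big). \tag{3.18}$$
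*Moreover,*
$$c_0\|x\|_2\le\frac1\Delta\Big(\sum_{j=0}^JF_j(x)^2\Big)^{1/2}\le C\|x\|_2. \tag{3.19}$$

**Proof of the lemma 3.3.** Let $Y=\langle b,x\rangle$. Using $(|Y|-t)_+\le Y^4/t^3$ and choosing $t^4=M\,\mathbb EY^4/k$, we get $F(x)\le2k^{3/4}(M\,\mathbb EY^4)^{1/4}$. Since
$$\mathbb EY^4\le q\|x\|_4^4+3q^2\|x\|_2^4, \tag{3.20}$$
the bound (3.18) follows from (3.15).

For (3.19), assume $|x_1|\ge|x_2|\ge\cdots$. Pad $x$ with zeros and $b$ with further independent entries. Let $x_{\le L}$ consist of the first $L$ coordinates, and let $x_{>L}=x-x_{\le L}$. Put $\alpha_i=2^i|x_{4^i}|$ for $i\ge0$. By monotonicity,
$$\sum_i\alpha_i^2\le\tfrac43\|x\|_2^2,\qquad\sum_{4^i\le e<4^{i+1}}x_e^2\le3\alpha_i^2.$$

*Upper bound.* Taking $t=0$ in (3.17) gives $F(x_{\le L})\le2p\|x\|_{(L)}$. Apply (3.18) to $x_{>L}$, and group the coordinates into the ranges $4^i\le e<4^{i+1}$. This yields
$$\frac{F_j(x)}\Delta\le C\Big(\sum_{i\le j}2^{i-j}\alpha_i+\sum_{i\ge j}2^{(j-i)/2}\alpha_i+2^{(j-J)/4}\|x\|_2\Big).$$
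Young's convolution inequality gives the upper bound in (3.19).

*Lower bound.* Let $b'$ be an independent copy of $b$, and let $Z=\langle b-b',x\rangle$. The entries of $b-b'$ are symmetric, take values in $\{0,\pm1\}$, and are nonzero with probability $q'=2q(1-q)$. Note that $q\le q'\le\min\{2q,1/2\}$.

Let $\Omega$ be the event that exactly one of the first $L$ entries is nonzero. Then $\mathbb P(\Omega)\le2k/M$. For every $t\ge0$,
$$M\,\mathbb E|Z|1_\Omega\le4kt+M\,\mathbb E(|Z|-2t)_+\le4kt+2M\,\mathbb E(|Y|-t)_+.$$
Jensen's inequality in the remaining coordinates, together with $(1-q')^L\ge4^{-q'L}\ge1/16$, gives
$$4F_j(x)\ge Mq'(1-q')^{L-1}\|x\|_{(L)}\ge\frac{pL|x_L|}{16}=\frac{\Delta\alpha_j}{16}.$$
Consequently $\sum_jF_j(x)^2\ge c\Delta^2\|x_{\le L_J}\|_2^2$.

It remains to show that $F_J(x)\ge c\Delta\beta$, where $\beta=\|x_{>L_J}\|_2$. This has just been proved if $\beta\le\alpha_J$, so assume $\beta>\alpha_J$. At level $J$ we have $k=M$ and $q=1/L$. Thus, by Jensen's inequality,
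$$F_J(x)=M\,\mathbb E|Y|\ge M\,\mathbb E|Y'|,\qquad Y'=\langle b,x_{>L}\rangle.$$
Since $\|x_{>L}\|_\infty^2\le q\beta^2$, (3.20) gives $\mathbb EY'^4\le4q^2\beta^4$. Also $\mathbb EY'^2\ge q\beta^2/2$. By Hölder's inequality,
$$\mathbb E|Y'|\ge(\mathbb EY'^2)^{3/2}(\mathbb EY'^4)^{-1/2}\ge c\sqrt q\,\beta.$$
As $M\sqrt{q_J}=\Delta$, the claim follows. □

The next three lemmas show that $\|B_jx\|_{(k_j)}$ is uniformly close to $F_j(x)$. We abbreviate $\bar w(U)=w(U)+\sqrt\ell$.

**Lemma 3.4.** *Let $U\subset B_2^N$, let $b_1,\dots,b_R$ be distinct rows of $B$, and let $\sigma_1,\dots,\sigma_R$ be fixed signs. Then*
$$\Big\|\sup_{u\in U}\Big|\sum_{i\le R}\sigma_i\langle b_i,u\rangle\Big|\Big\|_{L^\ell}\le C\sqrt{Rq+\ell}\ \bar w(U).$$

**Proof of the lemma 3.4.** Symmetrize the independent centered variables $b_{ie}$. By Jensen's inequality, the new random signs can be replaced by standard Gaussians at the cost of a constant. With $D_e=\sum_ib_{ie}^2$, the left side is therefore at most
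$$C\Big\|\sup_u\Big|\sum_eg_e\sqrt{D_e}\,u_e\Big|\Big\|_{L^\ell}\le C\big\|\max_e\sqrt{D_e}\big\|_{L^\ell}\,\big\|\sup_u|\langle g,u\rangle|\big\|_{L^\ell}.$$
The last step is the contraction principle, applied conditionally on $(D_e)$ and $(|g_e|)$. Bernstein's inequality gives
$$\|\max_eD_e\|_{L^\ell}\le N^{1/\ell}\|D_1\|_{L^\ell}\le C(Rq+\ell).$$
Lemma 3.1(b) completes the proof. □

**Lemma 3.5.** *Fix a level and a set $U\subset B_2^N$. With probability at least $1-N^{-3}$,*
$$\sup_{u\in U}\big|\|Bu\|_{(k)}-F(u)\big|\le C\sqrt{p+\ell}\ \bar w(U). \tag{3.21}$$
*If also $\|u\|_\infty\le\tau$ on $U$, then with probability at least $1-N^{-3}$,*
$$\sup_{u\in U}\|Bu\|_{(k)}\le C\Big(\sqrt{kq+\ell}\ \bar w(U)+\Delta(k/M)^{1/4}+\tau k\ell\Big). \tag{3.22}$$

**Proof of the lemma 3.5.** Since $|\langle b,u\rangle|\le\sqrt N$, we may restrict (3.16) and (3.17) to $0\le t\le\sqrt N$. The left side of (3.21) is then at most $\sup_tZ_t$, where
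$$Z_t=\sup_u\Big|\sum_{i\le M}\big((|\langle b_i,u\rangle|-t)_+-\mathbb E(|\langle b_i,u\rangle|-t)_+\big)\Big|.$$
Lemmas 3.1(a) and 3.4 give $\|Z_t\|_{L^\ell}\le C\sqrt{p+\ell}\,\bar w(U)$. The function $t\mapsto Z_t$ is $2M$-Lipschitz. Up to an additive error $2$, its supremum is thus a maximum over a grid of at most $N^2$ points. Taking this maximum costs a factor $N^{2/\ell}=e^2$ in $L^\ell$. This proves (3.21).

For (3.22), write $\|Bu\|_{(k)}=\max_v\langle v,Bu\rangle$, where $v\in\{0,\pm1\}^M$ has exactly $k$ nonzero entries. There are at most $(2eM/k)^k$ such vectors. For a fixed $v$, the summands $v_ib_{ie}u_e$ are independent, centered and bounded by $\tau$, with total variance at most $kq$. Lemma 3.4 with $R=k$ bounds the expected supremum of their sum.

Apply Lemma 3.1(c) with $s=k\log(2eM/k)+3\ell$, and take a union bound over $v$. Since $k\ge\ell$, we have $\tau s\le C\tau k\ell$ and
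$$\sqrt{kqs}\le C\Delta\sqrt{(k/M)\log(2eM/k)}\le C\Delta(k/M)^{1/4}.$$
This proves (3.22). □

The bound (3.21) alone is too weak at the densest levels, where $p$ is large. There we apply it only to the large coordinates, which form a set of small width, and we use (3.22) for the rest.

**Lemma 3.6.** *Assume (2.8), and let $U\subset B_2^N$ satisfy $w(U)\le3\sqrt d$. With probability at least $1-1/N$,*
$$\sum_{j=0}^J\sup_{u\in U}\big|\|B_ju\|_{(k_j)}-F_j(u)\big|^2\le C\Delta^2/\Gamma.$$

**Proof of the lemma 3.6.** Put $\gamma=1/(\Gamma\sqrt\ell)$. The choice of parameters gives
$$\Delta\ge\ell^{3/2}\sqrt d/\gamma^3,\qquad M\ge\Gamma^4d/\gamma^2,\qquad\bar w(U)\le4\sqrt d.$$
In particular, $\ell d\le\gamma^2\Delta^2$.

*Levels with $k\ge d/\gamma^2$.* Here $pd=\Delta^2d/k\le\gamma^2\Delta^2$. By (3.21), the deviation is at most $C\gamma\Delta$.

*Levels with $k<d/\gamma^2$.* Here $p=\Delta^2/k\ge\ell^3/\gamma^4$ and $k/M\le\Gamma^{-4}$. Put $\tau=\gamma/(\ell\sqrt L)$. Write $u=u'+u''$, where $u''$ is obtained by clipping each coordinate of $u$ to $[-\tau,\tau]$. Both parts lie in $B_2^N$.

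We have $\|u'\|_1\le1/\tau$, so the vectors $u'$ form a set of width at most $C\sqrt\ell/\tau$. By (3.21) and (3.15),
$$\big|\|Bu'\|_{(k)}-F(u')\big|\le\frac{C\sqrt{p\ell}}\tau=\frac{C\Delta\ell^{3/2}}{\gamma\sqrt p}\le C\gamma\Delta.$$

By Lemma 3.1(b), the vectors $u''$ form a set of width at most $6\sqrt d$. Also $kqd=\Delta^2d/M\le\gamma^2\Delta^2$ and $\tau k\ell=\gamma\Delta$. Hence (3.22) gives
$$\|Bu''\|_{(k)}\le C\Delta\big(\gamma+(k/M)^{1/4}\big).$$
Since $\|u''\|_4\le\sqrt\tau$, (3.18) gives
$$F(u'')\le C\Delta\big(\sqrt{\gamma/\ell}+(k/M)^{1/4}\big).$$
Both $u\mapsto\|Bu\|_{(k)}$ and $F$ are seminorms, so the deviation at $u$ is at most the sum of these three bounds.

Now square and sum over the levels. We have $(J+1)(\gamma^2+\gamma/\ell)\le C/\Gamma$. The terms $(k/M)^{1/2}$ occur only at levels of the second kind, where they form a geometric series with sum at most $C\Gamma^{-2}$. The total failure probability is at most $2(J+1)N^{-3}\le1/N$. □

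The last lemma is one step of the adaptive procedure.

**Lemma 3.7.** *Put $\kappa=1/200$. Let $H$ be an unknown matrix with $\|H\|_F\le1$, and let $V^0$ be a known entrywise nonnegative matrix with $\|V^0\|_F\le\kappa$. Put $V=V^0+\kappa|H|$. Suppose that querying a set $S$ of entries returns $\sum_{e\in S}H_e$ with an error of at most $\sum_{e\in S}V_e$. Then $Crn_2\ell^5$ queries in two rounds suffice to compute, in polynomial time, a matrix $\tilde H$ such that, with probability at least $1-N^{-2}$,*
$$\langle\tilde H-H,W\rangle\le\tfrac14\quad\text{whenever }\operatorname{rank}W\le2r\text{ and }\|W\|_F\le1.$$

**Proof of the lemma 3.7.** Put $G=|H|+V^0$. Then $\|G\|_F\le2$, $\|G\|_1\le2\sqrt N$ and $|H|+V\le2G$. We work in parallel at the scales $t=2^a\kappa/\sqrt N\le1$, $a=0,1,\dots$, of which there are at most $C\ell$. At scale $t$, put
$$\pi=\min\{1,\Lambda\sqrt r\,t\},\qquad\Lambda=C_1\ell^2,$$
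where $C_1$ is a large absolute constant. The constants are chosen so that each estimate below fails with probability at most $N^{-10}$ at each scale. The procedure aborts if it would exceed its query budget.

*Step 1: reading a random set.* Let $\Omega$ contain each entry independently with probability $\pi$. Assign its elements independently and uniformly to $\lceil C\Lambda\sqrt{rN}\rceil$ buckets, and query every bucket. Repeat the assignment $\lceil C\ell\rceil$ times. For $e\in\Omega$, let $\hat H_e$ be the median of the answers for the buckets containing $e$. We claim that
$$|\hat H_e-H_e|\le V_e+\kappa t\qquad(e\in\Omega). \tag{3.23}$$

By Bernstein's inequality,
$$\sum_{e\in\Omega}\min\{2G_e,t\}\le C(\pi\sqrt N+t\ell)\le Ct\Lambda\sqrt{rN}.$$
Take the constant in the number of buckets large enough. By Markov's inequality, in each repetition the other members of the bucket of $e$ contribute at most $\kappa t$ to this sum with probability at least $9/10$. In that case none of their terms is truncated, so they change the answer by at most $\kappa t$, whatever the errors are. Chernoff's bound for the repetitions and a union bound over $e$ give (3.23).

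*Step 2: the first round.* Read a random set as in Step 1, and mark $e\in\Omega$ if $|\hat H_e|+V_e^0\ge t/16$. By (3.23),
$$\tfrac12\big((1-\kappa)G_e-\kappa t\big)\le|\hat H_e|+V_e^0\le2G_e+\kappa t.$$
So every sampled entry of the fixed set $K_t=\{e:G_e\ge t/4\}$ is marked. Conversely, every marked entry belongs to $\{e:G_e\ge t/40\}$, a fixed set of size at most $C/t^2$.

Let $\mu_i$ and $\nu_j$ be the numbers of marks in row $i$ and column $j$. By Chernoff's bounds, there are at most $C(\pi/t^2+\ell)$ marks in total. For the same reason, row $i$ contains at most $C(\mu_i+\ell)/\pi$ entries of $K_t$, and column $j$ contains at most $C(\nu_j+\ell)/\pi$. From now on we condition on the first round.

*Step 3: the second round.* Read a fresh random set as in Step 1. In addition, query each single entry $(i,j)$ independently with probability $\min\{1,\pi(\mu_i+\nu_j)\}$. By Chernoff's bound, the number of single-entry queries is at most
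$$Cn_2(\pi^2/t^2+\ell)\le Crn_2\Lambda^2.$$
Summing over the scales gives at most $Crn_2\ell^5$ queries in all.

Let $\chi_e^t$ indicate that $e$ is read in either way in this round. Let $\hat H_e^t$ be the value obtained, the direct one being used if both are available. It satisfies (3.23). The $\chi_e^t$ are independent, with known means $P_e^t$. If $e=(i,j)$ and $P_e^t<1$, then
$$\pi=\Lambda\sqrt r\,t,\qquad P_e^t\ge\pi\max\{1,\mu_i+\nu_j\}. \tag{3.24}$$
Define
$$\psi_t(x)=\operatorname{sign}(x)\min\{(|x|-t)_+,t\},\qquad\tilde H_e=\sum_t\frac{\chi_e^t}{P_e^t}\psi_t(\hat H_e^t).$$

*Step 4: the error.* Each $\psi_t$ is nondecreasing and $1$-Lipschitz, and so is $\sum_t\psi_t$. Moreover, $|\sum_t\psi_t(H_e)-H_e|\le\kappa/\sqrt N$.

For $e\notin K_t$, both $\psi_t(H_e)$ and $\psi_t(\hat H_e^t)$ vanish, and we put $R_e^t=0$. For $e\in K_t$, put
$$R_e^t=\psi_t(H_e+V_e)-\psi_t(H_e-V_e)+\kappa t\le3t.$$
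By (3.23), $|\psi_t(\hat H_e^t)-\psi_t(H_e)|\le R_e^t$ whenever $e$ is read. Also $\sum_tR_e^t\le2V_e+8\kappa G_e$, so $\|\sum_tR^t\|_F\le20\kappa$. With $f_e^t(x)=\psi_t(H_e)x+R_e^t|x|$, we obtain
$$\langle\tilde H-H,W\rangle\le21\kappa+\sum_tZ_t,\qquad Z_t=\sup_W\Big|\sum_e\Big(\frac{\chi_e^t}{P_e^t}-1\Big)f_e^t(W_e)\Big|.$$
The supremum is over the matrices $W$ in the statement. Note that $Z_t$ does not depend on the errors of the second round.

Only entries $e\in K_t$ with $P_e^t<1$ contribute to $Z_t$. Let $\Xi$ have entries $\sigma_et\chi_e^t/P_e^t$ at these positions and zeros elsewhere, with independent random signs $\sigma_e$. The functions $f_e^t$ are positively homogeneous and $4t$-Lipschitz, and $\|W\|_*\le\sqrt{2r}$. Lemma 3.1(a) therefore gives
$$\|Z_t\|_{L^\ell}\le C\sqrt r\,\big\|\|\Xi\|_{op}\big\|_{L^\ell}.$$
By (3.24) and Step 2, the entries of $\Xi$ are bounded by $1/(\Lambda\sqrt r)$, and their variances sum to at most $C\ell/(\Lambda^2r)$ in each row and column. Lemma 3.1(d) yields $Z_t\le C\ell/\Lambda$ with the required probability. Thus $\sum_tZ_t\le1/8$ if $C_1$ is large enough. Since $21\kappa<1/8$, the lemma follows. □

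We can now prove the theorems.

**Proof of the theorem 2.3.** Apply Lemma 3.2 to $\lfloor n_1/(r-1)\rfloor$ disjoint blocks, each consisting of $r-1$ full rows. They cover at least half of the entries, and $s=(r-1)n_2\ge rn_2/2$. The matrix $x=N^{-1/2}\mathbf 1+h$ has positive entries, rank at most $r$ and Frobenius norm at most $2$. Take $X=x/2$. Since the observations are linear in the signal and
$$t\sqrt s=\min\{1,\epsilon\sqrt{Ns}/(40m)\},$$
we obtain (2.7). □

**Proof of the theorem 2.7.** Let $U=T\cup\{|x|:x\in T\}$. By Lemma 3.1(b), $w(U)\le3\sqrt d$. On the event of Lemma 3.6, (3.19) and the triangle inequality give
$$c_0\|u\|_2-C_0\Gamma^{-1/2}\le\|\Phi u\|_\diamond\le C\qquad(u\in U).$$
This contains (2.13).

Next let $v=Ex$ with $|E|\le\epsilon\Phi$. Then
$$|v_j|\le\epsilon\Phi_j|x|=\epsilon\big(B_j|x|+q_j\|x\|_1\mathbf 1\big),\qquad|v_\star|\le\epsilon\|x\|_1.$$
The norm $\|\cdot\|_{(k)}$ is monotone in the absolute values of the coordinates, so
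$$\|v_j-q_jv_\star\mathbf 1\|_{(k_j)}\le\epsilon\big\|B_j|x|\big\|_{(k_j)}+2\epsilon k_jq_j\|x\|_1.$$
At every level, $k_jq_j=\Delta^2/M$. Therefore
$$\|Ex\|_\diamond\le\epsilon\big\|\Phi|x|\big\|_\diamond+2\epsilon\sqrt{J+1}\,\frac\Delta M\|x\|_1.$$
Inserting $J+1\le2\ell$, $\Delta\le2\Gamma^3\ell^3\sqrt d$ and $M\ge m/(6\ell)$ proves (2.14). □

**Proof of the theorem 2.5.** Fix $\Gamma\ge2$ with $C_0\Gamma^{-1/2}\le c_0/3$, and put $\lambda=3/c_0$. Let
$$T=\{Z:\|Z\|_F\le1,\ \|Z\|_*\le\sqrt r\}.$$
A standard Gaussian matrix has expected spectral norm at most $2\sqrt{n_2}$, so $w(T)\le2\sqrt{rn_2}\le\sqrt d$. Since $d\le Crn_2$, the hypothesis on $m$ implies (2.8). We work on the event of Theorem 2.7.

Every $Z\ne0$ belongs to $T$ after division by $\|Z\|_F+\|Z_{[r]^c}\|_*/\sqrt r$. Hence (2.13) gives the FRNSP with respect to $\|\cdot\|_\diamond$, in the form
$$2\|Z\|_F\le\frac{\|Z_{[r]^c}\|_*}{\sqrt r}+\lambda\|\mathcal A(Z)\|_\diamond\qquad\text{for all }Z. \tag{3.25}$$
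In the same way, (2.14) bounds the total noise $\eta=\|\hat y-\mathcal A(X)\|_\diamond$ by
$$\eta\le\|z\|_\diamond+C\epsilon\Big(\|X\|_F+\frac{\|X_{[r]^c}\|_*}{\sqrt r}+\frac{\ell^{9/2}\sqrt{rn_2}}m\|X\|_1\Big). \tag{3.26}$$

Let $H=X^*-X$. As in [5], Lemma 3.1(e) implies
$$\|X^*\|_*\ge\|X\|_*-2\|X_{[r]^c}\|_*-\sqrt r\|H\|_F+\|H_{[r]^c}\|_*.$$
The optimality of $X^*$ gives
$$\frac{\|X^*\|_*}{\sqrt r}+\lambda\big(\|\mathcal A(H)\|_\diamond-\eta\big)\le\frac{\|X\|_*}{\sqrt r}+\lambda\eta.$$
Combining the last two inequalities, we find
$$\frac{\|H_{[r]^c}\|_*}{\sqrt r}+\lambda\|\mathcal A(H)\|_\diamond\le\|H\|_F+\frac{2\|X_{[r]^c}\|_*}{\sqrt r}+2\lambda\eta.$$
By (3.25), the left side is at least $2\|H\|_F$. So $\|H\|_F\le2\|X_{[r]^c}\|_*/\sqrt r+2\lambda\eta$, and (3.26) gives (2.12). □

**Proof of the theorem 2.1.** The zero decoder shows that $R_r(m,\epsilon)\le1$. If $m<rn_2$, the kernel of $\mathcal A$ contains a matrix $X\ne0$ supported on $r$ rows. With $\mathcal E=0$, the matrices $X$ and $-X$ give the same data, so $R_r(m,\epsilon)=1$.

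For any $m$, the pairs $(X,\mathcal E=\epsilon\mathcal A)$ and $((1+\epsilon)X,\mathcal E=0)$ give the same data. Hence $R_r(m,\epsilon)\ge\epsilon/(2+\epsilon)$. Together with Theorem 2.3, this proves the lower bound in (2.6).

If $m\le N$, the upper bound follows from Theorem 2.5 and $\|X\|_1\le\sqrt N\|X\|_F$. If $m>N$, measuring each entry separately gives relative error at most $\epsilon$. □

**Proof of the theorem 2.9.** We maintain a matrix $Y$ and a number $\rho\le1$ with $\|X-Y\|_F\le\rho$, starting from $Y=0$ and $\rho=1$. Once $\rho<2\epsilon/\kappa$, we return $Y$.

Otherwise put $H=(X-Y)/\rho$ and $V^0=\epsilon|Y|/\rho$. Then $\epsilon\le\kappa$, and $\|V^0\|_F\le\kappa$ because $\|Y\|_F\le2$. Measure $X$ with the mask of a set $S$, subtract $\sum_{e\in S}Y_e$, and divide by $\rho$. The result is $\sum_{e\in S}H_e$ up to an error of at most
$$\frac\epsilon\rho\sum_{e\in S}|X_e|\le\sum_{e\in S}\big(V_e^0+\kappa|H_e|\big).$$
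So Lemma 3.7 applies.

Let $Z=Y+\rho\tilde H$ and $Y'=Z_{[r]}$. Since $\|Z-Y'\|_F\le\|Z-X\|_F$ and $Y'-X$ has rank at most $2r$,
$$\|Y'-X\|_F^2\le2\langle Z-X,Y'-X\rangle=2\rho\langle\tilde H-H,Y'-X\rangle\le\frac\rho2\|Y'-X\|_F.$$
We may therefore replace $(Y,\rho)$ by $(Y',\rho/2)$. There are at most $\log_2(1/\epsilon)\le\log_2N$ steps, so the total failure probability is at most $1/N$. □

## 4 Conclusion

We have determined, up to logarithmic factors, the best accuracy of LMR when the coefficients of the operator have a given relative precision. For $n\times n$ matrices of rank $r\ge2$, accuracy comparable to that precision takes about $n^{3/2}r^{1/2}$ nonadaptive measurements, while about $nr$ adaptive ones suffice. The results also identify a near-optimal choice of operator: sparse binary masks at several densities, decoded by NNM with the residual measured in the seminorm (2.10).

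We have not optimized the constants or the logarithmic factors. The lower bound uses one unit of rank for the background, so the optimal nonadaptive count for matrices of rank exactly one remains open.
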